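# Nearest-Neighbor Estimation of Conditional Mutual Information for Mixed Continuous-Categorical Variables: A Sharp Consistency Condition and the Worst-Case Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor estimates of conditional mutual information (CMI) are standard test statistics for data with both numeric and categorical variables. For their estimator MS$_{0-\infty}$, Popescu, Gerhardus and Runge state consistency when $k\to\infty$ and $k/n\to0$, and vanishing variance when also $(k\log n)^2/n\to0$. They assume bounded data and finitely many categories. We show that, with $d$ numeric components, the largest variance over all distributions has exact order $\min\{1,2^dk/n\}\log^2(en/k)$, and that the estimator is sub-Gaussian at this scale. We also prove consistency, almost surely and in every $L^q$, simultaneously for all $k$ up to any $o(n)$ bound. For non-singular distributions this includes $k=1$. The hypothesis is that the smaller of two information densities has finite mean. Counterexamples show that this hypothesis is sharp and that the earlier consistency statement fails without a further assumption.

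## 1 Introduction

Constraint-based causal discovery rests on a sequence of conditional independence tests. Because $I(X;Y|Z)$ vanishes exactly under conditional independence, CMI estimates from $k$ nearest neighbors ($k$-NN) give non-parametric test statistics (Runge 2018). Applications often mix measurements with categories, have unbounded ranges, and choose $k$ after looking at the data. Guarantees for the estimator should allow for all of this.

In this work, we study the MS$_{0-\infty}$ estimator of Popescu, Gerhardus and Runge (2023), abbreviated PGR. Their Theorems 2 and 3 are derived from results of Mesner and Shalizi (2021). We analyze the estimator directly.

Our main contributions are (1) a sub-Gaussian inequality for every distribution, whose variance factor is linear in $k$ where earlier bounds are quadratic, (2) strong and $L^q$-consistency, uniformly in $k$, under a condition that can hold even if $I(X;Z)=I(Y;Z)=\infty$, and (3) two families of models showing that the condition and the variance factor are sharp.

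## 2 Background and related work

We fix notation and then review the known guarantees. Statements and theorem numbers quoted from PGR and from Mesner and Shalizi refer to the arXiv versions.

### 2.1 Preliminaries

Each of $X,Y,Z$ has a numeric part in a Euclidean space and a categorical part in a countable set. Either part may be absent. Let $d$ be the total number of numeric components and $Z_{\rm cat}$ the categorical part of $Z$. A *cluster* consists of all points with given categorical values. The law $P$ of $W=(X,Y,Z)$ is arbitrary, and $W_1,W_2,\dots$ are iid copies of $W$.

For probability measures $\mu,\nu$, we write $\log\frac{d\mu}{d\nu}$ for $-\log\frac{d\nu_{ac}}{d\mu}$, where $\nu_{ac}$ is the $\mu$-absolutely continuous part of $\nu$. This function takes values in $(-\infty,\infty]$, and its negative part is $\mu$-integrable. The CMI is
$$I=I(X;Y|Z)=\mathbb E\,\iota(W),\qquad \iota=\log\frac{dP}{d(P_{X|Z}P_{YZ})}.$$

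We call $P$ *non-singular* if $P\ll P_X\times P_Y\times P_Z$. This holds whenever $P$ has a density with respect to a product of $\sigma$-finite measures, such as Lebesgue measures, counting measures on countable sets, or their sums.

The digamma function satisfies $\psi(j+1)-\psi(j)=1/j$ and $0\le\log j-\psi(j)\le1/j$. Throughout, $1\le k<n$ and
$$\gamma=2^d,\qquad L=\log(en/k).$$

### 2.2 Guarantees in the fully continuous case

**KSG and FP estimators.** Kraskov, Stögbauer and Grassberger (2004) estimate mutual information by counting marginal neighbors at the joint $k$-NN radius. Frenzel and Pompe (2007) do the same for CMI. For mutual information and fixed $k$, Gao, Oh and Viswanath (2018) prove consistency for smooth densities, with variance $1/n$ up to logarithms. Gorle and Weissman (2026) obtain the variance bound $C_{d,k}\log^2(en)/n$ for Gaussian channels at every noise level.

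### 2.3 Guarantees in the mixed variables case

**GKOV and RAVK estimators.** Gao et al. (2017) and Rahimzamani et al. (2018) allow atoms. Their consistency statements require $k\to\infty$, and their variance statements require $(k\log n)^2/n\to0$. The second paper lists finite $k$ as an open direction.

**MS estimator.** Mesner and Shalizi state asymptotic unbiasedness for $k\to\infty$ and $k/n\to0$, provided that $e^\iota$ is bounded and the atoms are nowhere dense (their Theorem 3.1). Their Corollary 2 is a sub-Gaussian bound with variance factor $C_d(k\log n)^2/n$.

**MS$_{0-\infty}$ estimator.** Let $V\in\{XYZ,XZ,YZ,Z\}$. PGR define $\|w-w'\|_V$ as the maximum distance between the numeric $V$-components if the categorical $V$-components agree, and as $\infty$ otherwise. We drop the subscript for $V=XYZ$. Let $\rho_i$ be the $k$-th smallest of the distances $\|W_j-W_i\|$, $j\ne i$, and set
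$$N_{V,i}=\#\{j\ne i:\|W_j-W_i\|_V\le\rho_i\}.$$
The estimator is
$$\hat I_{n,k}=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_i=g(N_{XYZ,i})+g(N_{Z,i})-g(N_{XZ,i})-g(N_{YZ,i}),$$
with $g=\psi$ if $N_{XYZ,i}=k$ and $g=\log$ otherwise.

We apply these formulas also when the cluster of $W_i$ holds at most $k$ sample points. Then $\rho_i=\infty$ and $\xi_i=0$. In the setting of PGR this event has exponentially small probability. On purely numeric data, including one-hot encoded data, $\hat I_{n,k}$ is the MS estimator without truncation at zero.

Both $g(N_{Z,i})-g(N_{YZ,i})$ and $g(N_{XZ,i})-g(N_{XYZ,i})$ lie in $[0,L]$. Hence
$$|\xi_i|\le L.\tag{1}$$

## 3 New guarantees for the estimator

We first describe what the existing theory leaves open, then introduce our condition and state the results.

### 3.1 Motivation: Problems of the existing guarantees

There are three problems. First, the variance results cover only $k=o(\sqrt n/\log n)$, whereas the experiments of PGR favor large $k$. Second, the consistency results exclude fixed and data-dependent $k$, unbounded ranges, and infinitely many clusters. PGR leave unbounded ranges to future work.

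Third, a small ball in $Z$ does not condition on $Z$ exactly. If both $X$ and $Y$ depend on features of $Z$ below the current resolution, the estimator sees dependence that conditioning should have removed. Bounded ranges do not prevent this.

### 3.2 Definition and intuition of the proposed condition

Define the information densities
$$\iota_X=\log\frac{dP_{XZ}}{d(P_{X|Z_{\rm cat}}P_Z)},\qquad \iota_Y=\log\frac{dP_{YZ}}{d(P_{Y|Z_{\rm cat}}P_Z)}.$$
Spurious dependence needs both to be large at the same point. We therefore propose the **assumption**
$$\mathbb E\min\{\iota_X,\iota_Y\}<\infty.\tag{A}$$

Since $\mathbb E\iota_X=I(X;Z|Z_{\rm cat})$, (A) holds if $Z$ is categorical, if $X$ or $Y$ is discrete with finite entropy, or if $I(X;Z)$ or $I(Y;Z)$ is finite.

It is strictly weaker than these conditions. Let $Z$ be uniform on $[0,1]$. Put $X=Z$ when $Z<1/2$ and $Y=Z$ when $Z\ge1/2$, and let the remaining variable be independent uniform noise on $[0,1]$. Then $I(X;Z)=I(Y;Z)=\infty$, but $\min\{\iota_X,\iota_Y\}\le\log2$.

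### 3.3 Theoretical guarantees

The population version of $\xi_i$ is
$$\ell(w,r)=\log\frac{p_{XYZ}(w,r)\,p_Z(w,r)}{p_{XZ}(w,r)\,p_{YZ}(w,r)},\qquad p_V(w,r)=\mathbb P(\|W-w\|_V\le r).$$
Assumption (A) enters only through the following lemma.

**Lemma 1.** *Under (A), there is a $P$-integrable $H\ge0$ such that, for $P$-almost every $w$,*
$$\lim_{r\downarrow0}\ell(w,r)=\iota(w),\qquad -H(w)\le\ell(w,r)\le2\iota(w)^++H(w)\quad(0<r\le\infty).$$

*Proof sketch.* We write $\ell$ as a difference of two log-ratios of ball probabilities. Each is bounded pointwise by twice the positive part of its limit, plus an integrable function. This can be done through $X$ or through $Y$, and at each point we take the better bound. $\square$

**Theorem 2.** *Assume (A). Let $1\le a_n\le b_n<n$ be integers with $b_n/n\to0$.*

*(i) Let $I<\infty$, and suppose that $P$ is non-singular or that $a_n\to\infty$. Then*
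$$\max_{a_n\le k\le b_n}\big|\hat I_{n,k}-I\big|\to0\quad\text{almost surely and in }L^q\text{ for every }q<\infty.$$

*(ii) If $I=\infty$, then $\min_{1\le k\le b_n}\hat I_{n,k}\to\infty$ almost surely.*

For non-singular $P$ we may take $a_n=1$, so the theorem covers every data-dependent choice of $k\le b_n$. The requirement $b_n/n\to0$ cannot be dropped, because (1) caps the estimate while $I$ can be arbitrarily large.

The next theorem needs no assumption on $P$.

**Theorem 3.** *Let $\sigma^2=\min\{1,2^dk/n\}\log^2(en/k)$. There is an absolute constant $C$ such that, for all $P,d,n,k$ and $\lambda\in\mathbb R$,*
$$\mathbb E\exp\big\{\lambda(\hat I_{n,k}-\mathbb E\hat I_{n,k})\big\}\le\exp(C\lambda^2\sigma^2/2).$$
*In particular, $\operatorname{Var}\hat I_{n,k}\le C\sigma^2$ and $\mathbb P(|\hat I_{n,k}-\mathbb E\hat I_{n,k}|>t)\le2e^{-t^2/(2C\sigma^2)}$ for $t>0$.*

For fixed $d$, the variance thus vanishes uniformly over all distributions as soon as $k/n\to0$. The categorical components and the number of clusters do not enter the bound. Complete proofs are in the Supplementary Material.

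## 4 Worst-case evaluation of the estimator

We examine the limits of both theorems on two models. In each, $X=Y$ is a function of $Z$, so conditional independence holds and $\iota=0$.

**"Stripes" model.** Here $Z$ is continuous, and $X$ is a discrete numeric variable that oscillates rapidly with $Z$.

**Theorem 4.** *Let $\pi_1\ge\pi_2\ge\dots>0$ be any probability vector of infinite entropy, and let $Z$ be uniform on $[0,1]$. There is a function $f$ with $\mathbb P(f(Z)=1/u)=\pi_u$ such that, for $X=Y=f(Z)$ and every sequence $k=o(n)$, we have $\mathbb E\hat I_{n,k}\to\infty$ and $\hat I_{n,k}\to\infty$ in probability.*

In such a model, $\mathbb E\min\{\iota_X,\iota_Y\}$ is the entropy of $\pi$. With Theorem 2, the estimator is therefore consistent for all $f$ with given probabilities $\pi$ if and only if (A) holds. The entropy series may diverge arbitrarily slowly.

The model is non-singular, has one cluster, bounded ranges and no atoms, and satisfies $e^\iota=1$. Hence Theorem 2 of PGR and Theorem 3.1 of Mesner and Shalizi do not hold under their stated hypotheses alone.

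**"Hubs" model.** Here $X$ is categorical, and $Z\in\mathbb R^d$ takes finitely many values. The number of observations at one site decides the radii of about $2^dk$ others.

**Theorem 5.** *There are absolute constants $c,C_0>0$ such that, for all $d\ge1$ and $n\ge C_0k$, some finitely supported $P$ with $d$ numeric components and $I(X;Y|Z)=0$ has $\operatorname{Var}\hat I_{n,k}\ge c\sigma^2$. In this range, with absolute constants,*
$$\sup_P\operatorname{Var}\hat I_{n,k}\asymp\min\Big\{1,\frac{2^dk}{n}\Big\}\log^2\frac{en}{k}.$$

## 5 Discussion and Conclusion

The worst-case fluctuations of MS$_{0-\infty}$ are determined by $k/n$ and the number of numeric components. Its consistency depends on how much information $X$ and $Y$ share with $Z$ at the same points. Neither bounded ranges nor finitely many clusters are needed.

Some limitations remain. Assumption (A) is sharp in the sense of Theorem 4, but it is not necessary for each individual distribution. Theorem 2(i) does not cover bounded $k$ for singular distributions. The constant in Theorem 3 is large. Finally, our results concern estimation and do not establish the level of the local permutation test.

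# Supplementary Material

## A Proof of Lemma 1

We use two consequences of the Besicovitch covering theorem (Wheeden and Zygmund 1977, Ch. 10). For finite Borel measures $\mu,\nu$ on a Euclidean space and closed cubes $B(w,r)$,
$$\mu\Big\{w:\sup_{0<r<\infty}\frac{\nu(B(w,r))}{\mu(B(w,r))}>s\Big\}\le\frac{\beta|\nu|}{s},\tag{2}$$
$$\lim_{r\downarrow0}\frac{\nu(B(w,r))}{\mu(B(w,r))}=\frac{d\nu_{ac}}{d\mu}(w)\quad\mu\text{-a.e.}\tag{3}$$
Here $|\nu|$ is the total mass, and $\beta$ depends only on the dimension. Both statements extend to our spaces by treating each cluster separately and summing.

**A pointwise bound.** Let $\mu,\nu$ be probability measures, $\phi=\log\frac{d\mu}{d\nu}$, and $\Lambda(w,r)=\log\frac{\mu(B(w,r))}{\nu(B(w,r))}$. By (3), $\Lambda\to\phi$ $\mu$-a.e. as $r\downarrow0$. We claim that there is a $\mu$-integrable $H_0\ge0$ such that, $\mu$-a.e.,
$$-H_0\le\Lambda(\cdot,r)\le2\phi^++H_0\qquad(0<r<\infty).\tag{4}$$
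This is a pointwise relative of Barron's (1985) maximal inequality for log-likelihood ratios.

The lower bound holds because (2) gives $\mu\{\sup_r(-\Lambda)>t\}\le\beta e^{-t}$. For the upper bound, let $\mu_t$ be the restriction of $\mu$ to $\{\phi\le t\}$, so that $\mu_t\le e^t\nu$. If $\Lambda(w,r)>2t$, then $\mu(B(w,r))>e^t\mu_t(B(w,r))$. Applying (2) to the pair $(\mu_t,\mu)$ gives
$$\mu\{\phi\le t,\ \sup_r\Lambda>2t\}\le\beta e^{-t}.$$
Integration over $t>0$ yields $\int_{\{\phi<\infty\}}(\frac12\sup_r\Lambda-\phi^+)^+d\mu\le\beta$. This proves (4).

**Application to $\ell$.** Let $Q=P_{X|Z_{\rm cat}}P_{YZ}$. A ball of finite radius $r$ around $w$ fixes $Z_{\rm cat}$. Its $Q$-probability is $\alpha\,p_{YZ}(w,r)$, and the corresponding $XZ$-ball has $Q_{XZ}$-probability $\alpha\,p_Z(w,r)$. Here $\alpha$ is the probability of the $X$-ball given $Z_{\rm cat}$, which is positive for $w$ in the support of $P$. Thus
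$$\ell=\Lambda_1-\Lambda_2,$$
where $\Lambda_1$ belongs to the pair $(P,Q)$ and $\Lambda_2$ to $(P_{XZ},Q_{XZ})$.

We have $Q_{XZ}=e^{-\iota_X}P_{XZ}$ on a set that equals $\{\iota_X<\infty\}$ up to a $P_{XZ}$-null set. There, $Q=Q_{XZ}P_{Y|Z}=e^{-\iota_X}P_{X|Z}P_{YZ}$, so $\log\frac{dP}{dQ}=\iota_X+\iota$. By (3) and (4), almost everywhere on $\{\iota_X<\infty\}$,
$$\ell(w,r)\to\iota(w),\qquad -2\iota_X^+-H_X\le\ell\le2\iota^++2\iota_X^++H_X,$$
with $H_X\ge0$ integrable. The same holds with $Y$ in place of $X$.

By (A), at least one of $\iota_X,\iota_Y$ is finite almost surely, and $H=2\min\{\iota_X,\iota_Y\}^++H_X+H_Y$ is integrable. Since $\ell(w,\infty)=0$, the bounds also hold for $r=\infty$. $\square$

## B Proof of Theorem 3

If each input affects a *fixed* set of at most $k$ summands, variance factors linear in $k$ are known (Finner 1992; Gavinsky et al. 2015). Here the neighborhoods are random, and one observation can affect all $n$ summands through the marginal counts. We handle this with three lemmas. The first is Stone's (1977) cone argument for the maximum norm.

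**Lemma 6.** *Let $(w_i)$ be a finite family of points, and let $B_i$ be an open or closed $\|\cdot\|_V$-ball around $w_i$. For any point $w$ and any $s\ge1$, at most $\gamma s$ indices $i$ satisfy both $w\in B_i$ and $\#\{j:w_j\in B_i\}\le s$.*

**Proof.** If one of these balls is closed with infinite radius, the family has at most $s$ members. Otherwise, all their centers share the categorical $V$-components of $w$. Assign each center to one of the at most $\gamma$ closed orthants at $w$. In an orthant, let $w_i$ be a center farthest from $w$. Every center $w_j$ in that orthant satisfies $\|w_j-w_i\|_V\le\|w-w_i\|_V$, so it lies in $B_i$. Hence the orthant receives at most $s$ indices. $\square$

The second lemma controls the marginal counts. Summing their changes by rank is familiar from the fixed-$k$ analysis (Gao, Oh and Viswanath 2018; Gorle and Weissman 2026). For $t\ne i$, put
$$\kappa_{it}=\sum_V\frac{\mathbf 1\{\|W_t-W_i\|_V\le\rho_i\}}{N_{V,i}}.$$
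For $n\ge k+2$, let $\rho_i^{(t)}$ and $\xi_i^{(t)}$ be computed without observation $t$.

**Lemma 7.** *We have $\sum_{t:t\ne i}\kappa_{it}=4$ and $\sum_{i:i\ne t}\kappa_{it}\le4\gamma L$. If $\|W_t-W_i\|\ge\rho_i^{(t)}$, then $|\xi_i-\xi_i^{(t)}|\le3\kappa_{it}$.*

**Proof.** The first identity follows from the definition of the counts.

Fix $t$ and $V$, and consider the indices $i\ne t$ whose $V$-ball contains $W_t$. Such a ball contains exactly $N_{V,i}$ members of $(W_j)_{j\ne t}$. By Lemma 6, at most $\gamma s$ of these indices have $N_{V,i}\le s$. The $l$-th smallest of their counts is therefore at least $\max\{k,l\}/\gamma$. The reciprocals sum to at most $\gamma\sum_{l\le n}1/\max\{k,l\}\le\gamma L$.

If $\|W_t-W_i\|\ge\rho_i^{(t)}$, inserting $W_t$ leaves the radius unchanged and raises each count by the indicator in $\kappa_{it}$. If $g$ does not change, use $g(N)-g(N-1)\le2/N$ for $N\ge2$. If $g$ changes from $\psi$ to $\log$, all four counts rise, and we use $0\le\log N-\psi(N-1)\le3/N$. $\square$

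**Lemma 8.** *Let $(M_{i,t})_{t=0}^n$, $i\le m$, be martingales in a common filtration, with constant initial values, $|M_{i,t}|\le L$, and increments $D_{i,t}$. Suppose that $\sum_i|D_{i,t}|\le\Delta L$ and that, for all predictable $c_i\in[-1,1]$,*
$$\mathbb E_{t-1}\Big(\sum_ic_iD_{i,t}\Big)^2\le\Delta v_t+\epsilon_t,\qquad v_t=\sum_i\mathbb E_{t-1}D_{i,t}^2,\tag{5}$$
*where the $\epsilon_t\ge0$ are constants with $\sum_t\epsilon_t\le40\Delta L^2m$. Then, for all $\lambda\in\mathbb R$,*
$$\log\mathbb E\exp\Big\{\lambda\sum_i(M_{i,n}-M_{i,0})\Big\}\le336\,\Delta L^2m\lambda^2.$$

**Proof.** By scaling, take $L=1$. If $|\lambda|>1/(32\Delta)$, the exponent is at most $2|\lambda|m\le64\Delta m\lambda^2$.

Otherwise, set $\theta=16\Delta\lambda^2\le|\lambda|/2$ and $U_t=\sum_i(\lambda M_{i,t}-\theta M_{i,t}^2)$. Then $U_t-U_{t-1}=A_t-\theta Q_t$, where
$$A_t=\sum_i(\lambda-2\theta M_{i,t-1})D_{i,t},\qquad Q_t=\sum_iD_{i,t}^2.$$
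The coefficients in $A_t$ have modulus at most $2|\lambda|$, and $Q_t\le2\Delta$. Hence $|A_t|\le1/16$ and $\theta Q_t\le1/32$. Using (5) and $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_{t-1}e^{U_t-U_{t-1}}\le1-\theta v_t+8\lambda^2(\Delta v_t+\epsilon_t)+\frac{\theta v_t}{16}\le1+8\lambda^2\epsilon_t.$$
Thus $\log\mathbb Ee^{U_n-U_0}\le320\Delta m\lambda^2$. Finally, $\lambda\sum_i(M_{i,n}-M_{i,0})\le U_n-U_0+\theta m$. $\square$

**Proof of Theorem 3.** By (1) and Hoeffding's lemma, the bound $\exp(\lambda^2L^2/2)$ always holds. It therefore suffices to prove the variance factor $C\gamma kL^2/n$ for $k\le n/8$.

*Step 1: Reduction to half of the summands.* Let $m=\lceil n/2\rceil$. The estimator is the average of $m^{-1}\sum_{i\in A}\xi_i$ over all index sets $A$ of size $m$. By Jensen's inequality and exchangeability, as in Hoeffding (1963), it suffices to treat $A=\{1,\dots,m\}$. We apply Lemma 8 to
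$$M_{i,t}=\mathbb E[\xi_i\mid W_1,\dots,W_t]\quad(i\le m),\qquad\Delta=30\gamma k.$$

*Step 2: The effect of one observation.* Fix $t$, and let $O=\{1,\dots,\max(m,t)\}\setminus\{t\}$. The other $h_t=n-\max(m,t)+1$ indices, including $t$, are called hidden. Condition on $W_O$ and put
$$u_i(w)=\mathbb E[\xi_i\mid W_O,W_t=w],\qquad \kappa(w)=\sum_{i\le m,\,i\ne t}\mathbb E[\kappa_{it}\mid W_O,W_t=w].$$
By Lemma 7, $\kappa\le4\gamma L$. By the same lemma and exchangeability of the hidden points, $\mathbb E[\kappa_{it}\mid W_O]\le4/h_t$ for $i\in O$. Hence
$$\int\kappa^2dP\le16\gamma Lm/h_t.\tag{6}$$

For $i\le m$ with $i\ne t$, let $B_i$ be the open ball around $W_i$ whose radius is the $k$-NN distance of $W_i$ within $(W_j)_{j\le m,\,j\ne t}$. This ball is determined by $W_O$ and contains at most $k$ members of that family. Its radius is at least $\rho_i^{(t)}$, whatever the hidden points are.

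Given $w,w'$, let $S$ consist of the $i\le m$ for which $i=t$ or $B_i$ contains $w$ or $w'$. Lemma 6 gives $|S|\le2\gamma k+1\le3\gamma k$. Put $\delta_i=u_i(w)-u_i(w')$. For $i\notin S$, compare both terms with $\mathbb E[\xi_i^{(t)}\mid W_O]$ using Lemma 7. This gives
$$\sum_{i\notin S}|\delta_i|\le3\kappa(w)+3\kappa(w').$$
Consequently,
$$\sum_i|\delta_i|\le6\gamma kL+24\gamma L\le\Delta L.\tag{7}$$
For $|c_i|\le1$, the Cauchy–Schwarz inequality also gives
$$\Big(\sum_ic_i\delta_i\Big)^2\le6\gamma k\sum_i\delta_i^2+36\kappa(w)^2+36\kappa(w')^2.$$
Integrate over independent $w,w'\sim P$, divide by two, and use (6):
$$\operatorname{Var}_P\Big(\sum_ic_iu_i\Big)\le6\gamma k\sum_i\operatorname{Var}_P(u_i)+576\gamma Lm/h_t.\tag{8}$$

*Step 3: The hypotheses of Lemma 8.* By independence,
$$D_{i,t}=\mathbb E\Big[u_i(W_t)-\int u_i\,dP\ \Big|\ W_1,\dots,W_t\Big].$$
Thus (7) implies $\sum_i|D_{i,t}|\le\Delta L$.

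If $t>m$, then $D_{i,t}=u_i(W_t)-\int u_i\,dP$. So (8) gives (5) with $\epsilon_t=576\gamma Lm/(n-t+1)$.

If $t\le m$, then $h_t\ge m$. For $i\ne t$, the variable $\xi_i$ is symmetric in the hidden points. Given $W_O$, its centered projections $u_i(W_j)-\int u_i\,dP$ onto the individual hidden points are orthogonal. Bessel's inequality and (1) give $h_t\operatorname{Var}_P(u_i)\le L^2$. Since also $\operatorname{Var}_P(u_t)\le L^2$, we obtain $\sum_i\operatorname{Var}_P(u_i)\le2L^2$. Predictable coefficients are functions of $W_O$, so (8) and Jensen's inequality give (5) with $\epsilon_t=588\gamma kL^2$.

Finally, $\sum_{t>m}1/(n-t+1)\le1+\log n=L+\log k\le kL$. Therefore
$$\sum_t\epsilon_t\le1164\gamma kL^2m\le40\Delta L^2m.$$
Lemma 8, applied at $\lambda/m$, bounds the logarithmic moment generating function by $20160\,\gamma kL^2\lambda^2/n$. The theorem holds with $C=40320$. $\square$

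## C Proof of Theorem 2

Almost surely, $\rho_i=0$ occurs only if $W_i$ is an atom. In that case $\ell(W_i,0)=\lim_{r\downarrow0}\ell(W_i,r)$, so Lemma 1 covers this radius too. Define
$$R_V=\psi(N_{V,1})-\psi(n)-\log p_V(W_1,\rho_1),\qquad \eta_i(a)=\max_{a\le k<n}|\xi_i-\ell(W_i,\rho_i)|.$$

**Lemma 9.** *For $q\ge2$, both $\max_{a\le k<n}|R_V|$ and $\eta_1(a)$ have $L^q$-norm at most $C_qa^{-1/2}$ conditionally on $W_1$. The constant depends only on $q$.*

**Proof.** Given $W_1=w$, the distances $\|W_j-w\|_V$ have distribution function $F=p_V(w,\cdot)$ on $[0,\infty]$. Represent them as $F^{-1}(U_j)$ with iid uniform $U_j$. Let $U_{(1)}<\dots<U_{(n-1)}$ be the order statistics and $U_{(n)}=1$. For $j=N_{V,1}\ge k$, we have $U_{(j)}\le F(\rho_1)\le U_{(j+1)}$.

Rényi's (1953) representation gives iid standard exponentials $E_l$ with
$$-\log U_{(j)}=\psi(n)-\psi(j)+S_j,\qquad S_j=\sum_{l=j}^{n-1}\frac{E_l-1}{l}.$$
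Hence $S_{j+1}-1/j\le R_V\le S_j$. By the Doob and Marcinkiewicz–Zygmund inequalities,
$$\Big\|\max_{j\ge a}|S_j|\Big\|_q\le C_q'\Big(\sum_{l\ge a}l^{-2}\Big)^{1/2}.$$
This proves the first claim. For the second, $\xi_1-\ell(W_1,\rho_1)$ equals $R_{XYZ}+R_Z-R_{XZ}-R_{YZ}$ when $g=\psi$, and differs from it by at most $4/k$ otherwise. $\square$

**Lemma 10.** *Assume (A), and let $k=k_n=o(n)$. Then $\mathbb E\hat I_{n,k}\to I$ in each of the following cases: $I=\infty$; $k\to\infty$; $P$ is non-singular.*

**Proof.** Balls of positive radius around support points have positive mass, so $\rho_1\to0$ in probability. Lemma 1 gives $\mathbb E\ell(W_1,\rho_1)\to I$, by dominated convergence if $I<\infty$ and by Fatou's lemma otherwise. Lemma 9 now settles the first two cases.

By passing to subsequences, it remains to treat fixed $k$ and non-singular $P$. By Lemma 9 and bounded convergence, it suffices to show
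$$\mathbb E[\xi_1-\ell(w,\rho_1)\mid W_1=w]\to0\quad\text{for almost every }w.\tag{9}$$
We condition on $W_1=w$. The variables $R_V$ and $\xi_1-\ell(w,\rho_1)$ are then bounded in $L^2$, so convergence in distribution implies convergence of their means.

If $w$ is an atom, then $\rho_1=0$ with probability tending to one, and $N_{V,1}/n\to p_V(w,0)>0$ in probability. This gives (9).

Otherwise, write $F=p_{XYZ}(w,\cdot)$. For almost every such $w$, there are $\theta_V\in[0,1]$ such that, as $r\downarrow0$,
$$F(r-)/F(r)\to1,\qquad F(r)/p_V(w,r)\to\theta_V.\tag{10}$$

For the first limit, partition each numeric axis into the individual atoms of its marginal and the set of all non-atoms. Together with the clusters, this partitions the space into countably many classes. By (3), almost every $w$ is a $P$-density point of its class. A sphere of finite positive radius around $w$ meets this class in a null set, since some coordinate must equal one of two prescribed values and be a non-atom.

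For the second limit, let $\Pi=P_X\times P_Y\times P_Z$. Non-singularity gives $P_V\ll\Pi_V$. By (3), the ratio of the $P_V$- and $\Pi_V$-probabilities of the $V$-ball has a finite positive limit. Under $\Pi$, the ratio of the probabilities of the joint ball and the $V$-ball is a product of marginal ball probabilities. It converges by monotonicity, which proves (10).

In the uniform representation for $V=XYZ$, we have $F(\rho_1-)\le U_{(k)}\le F(\rho_1)$. By (10), $F(\rho_1)/U_{(k)}\to1$ in probability. Hence $nF(\rho_1)$ converges in law to $\Gamma\sim\mathrm{Gamma}(k,1)$. The event $N_{XYZ,1}>k$ requires $U_{(k+1)}\le F(\rho_1)$. Its probability tends to zero because $U_{(k)}/U_{(k+1)}\sim\mathrm{Beta}(k,1)$. So $g=\psi$ with probability tending to one, and it remains to show $\mathbb ER_V\to0$.

Given the observations in the closed $k$-NN ball, the others are iid from $P$ conditioned on its complement. Thus, conditionally,
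$$N_{V,1}-N_{XYZ,1}\sim\mathrm{Bin}\Big(n-1-N_{XYZ,1},\ \frac{p_V(w,\rho_1)-F(\rho_1)}{1-F(\rho_1)}\Big).$$
If $\theta_V=0$, then $np_V(w,\rho_1)\to\infty$ and $N_{V,1}/(np_V(w,\rho_1))\to1$ in probability. So $R_V\to0$ in probability.

If $\theta_V>0$, then $R_V$ converges in law to $\psi(N)-\log\tau$, where $\tau=\Gamma/\theta_V$ and, given $\tau$, the variable $N-k$ is Poisson with mean $(1-\theta_V)\tau$. Mark the arrivals of a unit Poisson process independently with probability $\theta_V$. Then $(\tau,N)$ has the law of the time and index of the $k$-th marked arrival. Given $N$, that time is $\mathrm{Gamma}(N,1)$, so $\mathbb E\log\tau=\mathbb E\psi(N)$. The limit has mean zero, which proves (9). $\square$

**Proof of Theorem 2.** We split the range of $k$ at $\sqrt n$.

*Small $k$.* Theorem 3 and a union bound give
$$\mathbb P\Big(\max_{k\le\sqrt n}|\hat I_{n,k}-\mathbb E\hat I_{n,k}|>t\Big)\le2\sqrt n\exp\Big(-\frac{t^2\sqrt n}{2C\gamma\log^2(en)}\Big).$$
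By the Borel–Cantelli lemma and (1), this maximum tends to zero almost surely and in every $L^q$. Lemma 10, applied to the worst admissible $k$ for each $n$, shows that the means converge to $I$ uniformly.

*Large $k$.* Let $\sqrt n<k\le b_n$, and put $\bar\eta_n=n^{-1}\sum_i\eta_i(\lceil\sqrt n\rceil)$. Lemma 9 gives $\|\bar\eta_n\|_q\le C_qn^{-1/4}$. Taking $q=8$ shows that $\bar\eta_n\to0$ almost surely.

Fix $0<r<\infty$. Choose a finite union $K$ of cells, each of positive probability and diameter at most $r$, with $P(K)\ge1-r$. Let $\underline\ell(w)$ and $\overline\ell(w)$ be the infimum and supremum of $\ell(w,s)$, over $0<s\le r$ if $w\in K$ and over $0<s\le\infty$ otherwise.

Almost surely, each cell eventually holds more than $b_n$ observations. Then $\rho_i\le r$ for all $W_i\in K$ and all $k\le b_n$. Simultaneously for all $k$ in the present range,
$$\frac1n\sum_i\underline\ell(W_i)-\bar\eta_n\le\hat I_{n,k}\le\frac1n\sum_i\overline\ell(W_i)+\bar\eta_n.$$
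The two averages converge almost surely to $\mathbb E\underline\ell$ and $\mathbb E\overline\ell$. As $r\downarrow0$ along a sequence, both expectations tend to $I$, by Lemma 1 and dominated convergence, or Fatou's lemma if $I=\infty$. This proves the almost sure statements.

For convergence in $L^q$, let $I<\infty$. Then $\ell^*=\sup_s|\ell(\cdot,s)|$ is integrable. By (1) and $L\le n$,
$$\max_{\sqrt n<k\le b_n}|\hat I_{n,k}|\le T_n+\bar\eta_n,\qquad T_n=\frac1n\sum_i\min\{\ell^*(W_i),n\}.$$
Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{T_n}\le(1+2\mathbb E\ell^*/n)^n\le e^{2\mathbb E\ell^*}$. The maximum is therefore bounded in every $L^q$. Together with almost sure convergence, this completes the proof. $\square$

## D Proofs for the worst-case models

**Proof of Theorem 4.** Divide the positive integers into consecutive finite blocks $A_j$ with $\sum_{u\in A_j}\pi_u\log(1/\pi_u)\ge j$. Put
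$$s_j=\sum_{u\in A_j}\pi_u,\qquad \epsilon_j=\min_{u\in A_j}\pi_u^3/100.$$
Partition $[0,1)$ into intervals $J_j$ of length $s_j$. Choose $0<\delta_j\le\epsilon_{j+1}/100$ such that $s_j/\delta_j$ is an integer. On $J_j$, let $f$ have period $\delta_j$ and take the value $1/u$, for $u\in A_j$, on a fraction $\pi_u/s_j$ of each period.

Since $X=Y$, we have $\ell=\log(p_Z/p_{XYZ})\ge0$. For large $n$, let $j$ be the largest index with $k/n\le\epsilon_j$. Then $j\to\infty$ as $n\to\infty$.

Condition on $W_1=w$ with $X_1=1/u$ and $u\in A_j$. As $\pi_u\le1/u$, every other value of $X$ is at distance at least $\pi_u^2/2$. For $\delta_j\le r\le\pi_u^2/3$, the $Z$-ball meets $J_j$ in an interval of length between $r$ and $2r$. Counting periods gives
$$\frac{r\pi_u}{2s_j}\le p_{XYZ}(w,r)\le\frac{3r\pi_u}{s_j},\qquad p_Z(w,r)\ge r.$$
Thus $\ell(w,r)\ge\log(s_j/(3\pi_u))$ for these radii.

The radius $\rho_1$ lies in this range with probability at least $1/2$. Indeed, Markov's inequality gives $\mathbb P(\rho_1\le\delta_j)\le2n\delta_j/k\le1/50$. The number of other observations within distance $\pi_u^2/3$ is binomial with mean at least $(n-1)\pi_u^3/6\ge8k$. By Chebyshev's inequality, it is below $k$ with probability at most $1/6$.

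Lemma 9 and $\ell\ge0$ now give
$$\mathbb E\hat I_{n,k}\ge\frac12\sum_{u\in A_j}\pi_u\log\frac{s_j}{3\pi_u}-C_2\ge\frac{j-\log3}{2}-C_2\to\infty.$$
The variance tends to zero by Theorem 3, so $\hat I_{n,k}\to\infty$ in probability. $\square$

**Proof of Theorem 5.** Take $C_0\ge256e$. We may assume $2^{d+2}k\le n$. Otherwise, use the largest dimension $d'$ with this property and add constant coordinates. This loses only a constant factor, since $2^{d'}k/n>1/8$.

*The model.* Let $G=\lfloor n/(2^{d+2}k)\rfloor$, and let $X=Y\in\{0,\dots,G\}$ be a categorical label. For label $j\ge1$, the vector $100^jZ$ takes the following values.

| Site | Position | Joint probability of label and site |
|---|---|---|
| Each of $2^{d-1}$ corners | $(6,\pm4,\dots,\pm4)$ | $k/(2n)$ |
| Near hub | $(8,0,\dots,0)$ | $k/(2n)$ |
| Far hub | $(13,0,\dots,0)$ | $3k/(2n)$ |

These probabilities sum to at most $1/2$ over all $j\ge1$. The remaining mass has label $0$ and $Z=0$. Here $\xi_i=g(N_{Z,i})-g(N_{XYZ,i})$, which is zero unless the $Z$-ball contains an observation with another label. Observations with label $0$ contribute zero.

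*Conditional independence of the labels.* Let $\mathcal G$ record the sample without distinguishing the two hubs of any label. Let $m_j$ be the number of hub observations with label $j$, and $\tau_j$ the number at the near hub. Given $\mathcal G$, the $\tau_j$ are independent and $\mathrm{Bin}(m_j,1/4)$. Let $T_j$ be the sum of the $\xi_i$ with label $j$.

In units of $100^{-j}$, a finite $k$-NN radius is at most $5$ at the near hub and at most $7$ at the far hub. At a corner it is at most $4$, or it equals $7$ or $8$. Sites with label $0$ or a label above $j$ lie within $0.13$ of the origin. Sites with labels $1,\dots,j-1$ have first coordinate at least $600$.

So a $Z$-ball of finite radius reaches other labels only from a corner with radius $7$ or $8$. It then contains exactly the label $0$ and the labels above $j$, apart from $j$ itself. Infinite radii contribute zero. Hence $T_j$ depends only on $\mathcal G$ and $\tau_j$. If $T_j'$ is computed from a conditionally independent copy $\tau_j'$, then
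$$\operatorname{Var}(n\hat I_{n,k})\ge\frac12\sum_{j=1}^G\mathbb E(T_j-T_j')^2.\tag{11}$$

*The contribution of one label.* Suppose $m_j>k$. Then the hub observations contribute zero. A corner $v$ with $n_v\ge1$ observations has radius at most $4$ if $n_v+\tau_j>k$, and radius $7$ otherwise. Let $n_*$ count the observations with label $0$ or a label above $j$. Then
$$T_j=\sum_vn_v\log\Big(1+\frac{n_*}{n_v+m_j-1}\Big)\mathbf 1\{n_v+\tau_j\le k\}.$$
Every term is non-increasing in $\tau_j$. Consider the event
$$A_v=\{n_*\ge n/4,\ \ k<m_j\le3k,\ \ n_v\ge k/4,\ \ n_v+\tau_j\le k<n_v+\tau_j'\}.$$
On $A_v$, the logarithm for corner $v$ is at least $\log(n/(16k))\ge L/2$. Therefore
$$|T_j-T_j'|\ge\frac{kL}{8}\sum_v\mathbf 1_{A_v}.\tag{12}$$

*The probability of $A_v$.* We claim that $\mathbb P(A_v)\ge c_1$ whenever $n\ge C_0k$, for suitable absolute constants $c_1>0$ and $C_0$. Chebyshev's inequality gives $\mathbb P(n_*<n/4)\le4/n$. The law of $(n_v,m_j,\tau_j,\tau_j')$ depends only on $(n,k)$. This vector is a sum of $n$ iid bounded vectors if each hub observation receives two independent Bernoulli$(1/4)$ marks.

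If the claim failed, there would be a sequence with $n/k\to\infty$ and $\mathbb P(A_v)\to0$, along which $k$ is constant or tends to infinity.

- If $k$ is constant, the Poisson limit gives positive limiting probability to $(n_v,m_j,\tau_j,\tau_j')=(k,k+1,0,1)$.
- If $k\to\infty$, then $n_v/k\to1/2$ and $m_j/k\to2$ in probability. Moreover, $k^{-1/2}(n_v+\tau_j-k,\ n_v+\tau_j'-k)$ converges to a centered Gaussian vector with unit variances and correlation $5/8$. Each open quadrant has positive limiting probability.

Both cases contradict $\mathbb P(A_v)\to0$, which proves the claim.

Combining (11), (12), Jensen's inequality and $G\ge n/(2^{d+3}k)$, we obtain
$$\operatorname{Var}\hat I_{n,k}\ge\frac{G}{2n^2}\Big(\frac{c_12^{d-1}kL}{8}\Big)^2\ge c\,\frac{2^dk}{n}L^2.$$
The matching upper bound is Theorem 3. $\square$
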